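\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\fK}{$\mathit{fK}_{\!\otimes}$\xspace}
\newcommand{\fPDL}{$\mathit{fPDL}_{\otimes}$\xspace}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\guard}[1]{\lceil#1\rceil}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\body}{\mathrm{body}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Chk}{\mathit{Check}}
\newcommand{\Block}{\mathit{Block}}
\newcommand{\Call}{\mathit{Call}}
\newcommand{\Count}{\mathit{Count}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}

\title{The complexity of entailment between positive formulas of\\ fuzzy modal logics over the \L{}ukasiewicz and product structures}
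\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy directed simulations preserve the positive formulas of the fuzzy modal logic \fK and of its dynamic extension \fPDL. We determine the complexity of entailment between such formulas over the \L{}ukasiewicz and product structures, for arbitrary fuzzy Kripke models, rational truth constants, and a signature given with the input. The problem is EXPTIME-complete for \fK and 2EXPTIME-complete for \fPDL. Under one global assumption, it is undecidable already for \fK. All lower bounds hold for formulas built from truth constants by minimum, maximum, and the modal operators alone.
\end{abstract}

\section{Introduction}

Entailment is PSPACE-complete in the basic modal logic \cite{Ladner} and EXPTIME-complete in propositional dynamic logic (PDL) \cite{FL,Pratt}. With global assumptions, it is EXPTIME-complete in both. These upper bounds apply in particular to positive formulas, which are the formulas associated with directed simulations \cite{KR}.

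Less is known when truth values and accessibility degrees range over the unit interval. Without global assumptions, the description logic counterparts of the basic modal logic are decidable over the \L{}ukasiewicz and product structures \cite{Hajek,CE}, with a NEXPTIME bound for satisfiability in the former case \cite{KPS}. With inclusion axioms, they are undecidable \cite{BP,CS,BDP}. The undecidability proofs use the t-norm as a connective. Gebhart, Schr\"oder, and Wild \cite{GSW} obtain an EXPTIME bound, even with inclusion axioms, by allowing \L{}ukasiewicz connectives only with a constant argument and by interpreting the diamond with the minimum instead of the t-norm. Many-valued PDL has been studied over finite algebras \cite{Teheux,Sedlar}, where it is decidable; Sedl\'ar \cite{Sedlar} lists going beyond finite algebras as a topic for further research. A decidable two-valued PDL over graphs with integer costs is given in \cite{MP}.

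\subsection{Motivation}

Nguyen \cite{FDS} introduced fuzzy directed simulations together with the positive fragments of the logics \fK and \fPDL. In these fragments, the t-norm $\otimes$ and the implication occur as connectives only in the forms $a\otimes\varphi$ and $a\to\varphi$, where $a$ is a constant, but the modal operators are interpreted with the t-norm and its residuum. He proved a preservation theorem and a Hennessy--Milner theorem, and showed how to compare two finite models. To use positive formulas as specifications, one also has to compare two formulas.

The results above do not settle the complexity of this problem. Degrees are multiplied along paths of unbounded length, and a countermodel may need degrees that cannot be obtained from the given constants by the operations of the structure (Example~\ref{ex:mean}). In particular, the reduction to finitely many truth values used in \cite{GSW} does not apply.

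\subsection{Our contributions}

We prove the following classification. It holds over both the \L{}ukasiewicz and the product structure, for rational constants and a signature that is part of the input. Models need not be finite or witnessed.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & entailment & with one global assumption\\ \hline
positive formulas of \fK & EXPTIME-complete & undecidable\\ \hline
positive formulas of \fPDL & 2EXPTIME-complete & undecidable\\ \hline
\end{tabular}
\end{center}

The upper bounds are deterministic. The reason is that every condition on the degree of an edge of a countermodel, including the solvability of each subproblem below that edge, is monotone in the degree, in a direction that can be read from the syntax. Degrees can thus be found by nested binary searches. For positive \fK over the \L{}ukasiewicz structure, this improves on the nondeterministic bound of \cite{KPS}.

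The lower bounds use no propositions, no implication, and no connective $\otimes$. We show that the modal operators can iterate a piecewise linear map $2^R$ times along paths with a number of edges proportional to $R$.

We use several known ideas. The plans of Section~\ref{sec:ent} adapt the Hintikka sets of classical PDL \cite{FL,Pratt}. The weighted modalities are an additive form of those of the quantitative $\mu$-calculus \cite{FGK}. The encoding of stacks is due to Siegelmann and Sontag \cite{SS}, iterated maxima and averages were used for a hardness proof by Balaji et al.\ \cite{BKNPS}, and the recursive doubling follows Fischer and Rabin \cite{FR}.

\subsection{The structure of this work}

Section~\ref{sec:prel} contains preliminaries. Section~\ref{sec:ent} reduces entailment to a recursion of bounded depth with real parameters, and Section~\ref{sec:alg} evaluates this recursion. Section~\ref{sec:low} gives the lower bounds and the undecidability result. Conclusions are in Section~\ref{sec:conc}, and proofs are in Appendix~\ref{sec:proofs}.

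\section{Preliminaries}\label{sec:prel}

This section recalls the logics of \cite{FDS}, defines the decision problems, and states two known results.

\subsection{Fuzzy modal logics}

The set of truth values is $[0,1]$. In the \emph{\L{}ukasiewicz structure}, $a\otimes b=\max\{0,a+b-1\}$ and $(a\Rightarrow b)=\min\{1,1-a+b\}$. In the \emph{product structure}, $a\otimes b=ab$, and $a\Rightarrow b$ is $1$ if $a\le b$ and $b/a$ otherwise. Throughout the paper, the underlying structure is either of these two.

Let $\varrho$ range over actions, $p$ over propositions, and $a$ over $[0,1]$. \emph{Positive programs} and \emph{positive formulas} of \fPDL are given by
\begin{align*}
\alpha&::=\varrho\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*,\\
\varphi&::=a\mid p\mid a\otimes\varphi\mid a\to\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\dia{\alpha}\varphi\mid[\alpha]\varphi .
\end{align*}
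The positive formulas of \fK are those in which every program is an action. We call a positive formula \emph{pure} if it is built from constants using only $\land$, $\lor$, and the modal operators.

A \emph{fuzzy Kripke model} $\mM$ has a non-empty domain $\Delta$ and functions $p^\mM:\Delta\to[0,1]$ and $\varrho^\mM:\Delta^2\to[0,1]$. Read a program $\alpha$ as a regular expression. Then $\alpha^\mM(x,y)$ is the supremum of $\varrho_1^\mM(x_0,x_1)\otimes\dots\otimes\varrho_k^\mM(x_{k-1},x_k)$ over all words $\varrho_1\cdots\varrho_k$ of $\alpha$ and all sequences $x=x_0,\dots,x_k=y$, where the empty product is $1$. The connectives $\land$, $\lor$, $\otimes$, $\to$ are interpreted by $\min$, $\max$, $\otimes$, $\Rightarrow$, and
\[
(\dia{\alpha}\varphi)^\mM(x)=\sup_y\,\bigl(\alpha^\mM(x,y)\otimes\varphi^\mM(y)\bigr),\qquad
([\alpha]\varphi)^\mM(x)=\inf_y\,\bigl(\alpha^\mM(x,y)\Rightarrow\varphi^\mM(y)\bigr).
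\]

\subsection{Entailment}

We write $\varphi\models\psi$ if $\varphi^\mM(x)\le\psi^\mM(x)$ for all $\mM$ and $x$. The \emph{entailment problem} asks whether $\varphi\models\psi$. Constants in the input are fractions written in binary, the signature is not fixed, and the size of the input is its length. Graded entailment is a special case, since $a\le(\varphi^\mM(x)\Rightarrow\psi^\mM(x))$ holds for all $\mM$ and $x$ iff $a\otimes\varphi\models\psi$.

In \emph{entailment with a global assumption}, the input also contains a positive formula $\gamma$ and a constant $a$. Only models in which $\gamma$ has value at least $a$ at every state are considered.

\begin{example}\label{ex:mean}
Let $\varphi=\dia{\varrho}1\land[\varrho]\frac12$ and $r=\sup_y\varrho^\mM(x,y)$. Then $\varphi^\mM(x)=\min\{r,\ r\Rightarrow\frac12\}$. Over the \L{}ukasiewicz structure, $\varphi\models a$ iff $a\ge\frac34$. Over the product structure, $\varphi\models a$ iff $a\ge1/\sqrt2$. Thus a diamond and a box together compute a mean.
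\end{example}

\subsection{Sunflowers and linear forms in logarithms}

A \emph{sunflower} is a family of sets in which all pairwise intersections are equal. This common intersection is its \emph{kernel}.

\begin{lemma}[Erd\H{o}s and Rado \cite{ER}]\label{lem:sun}
Every family of more than $s!\,(r-1)^s$ distinct sets of size $s$ contains a sunflower with $r$ members.
\end{lemma}

\begin{lemma}[Baker and W\"ustholz \cite{BW}, rational case]\label{lem:baker}
Let $a_1,\dots,a_k$ be positive rationals with numerators and denominators at most $H\ge3$, and let $b_1,\dots,b_k$ be integers of absolute value at most $A\ge3$. If $\Lambda=\sum_i b_i\ln a_i\ne0$, then $\ln|\Lambda|>-(16k)^{2(k+2)}(\ln H)^k\ln A$.
\end{lemma}

\section{Entailment between positive formulas}\label{sec:ent}

In this section, we pass to an additive notation common to both structures, and describe the existence of a countermodel by a recursion of bounded depth.

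A \emph{weighted model} has a non-empty set of states, values $p(x)\in[-\infty,\infty]$, and a set of directed edges, each with an action and a \emph{length} in $[0,\infty)$. Parallel edges are allowed. The length $|\pi|$ of a path $\pi$ is the sum of the lengths of its edges. \emph{Terms} are built by $\land$, $\lor$, $\dia{\alpha}$, and $[\alpha]$ from the leaves $c$, with $c\in[-\infty,\infty]$, and $p+c$ and $-p+c$, with $c\in\RR$. They take values in $[-\infty,\infty]$. The connectives are $\min$ and $\max$, and
\begin{equation}\label{eq:sem}
(\dia{\alpha}\theta)(x)=\sup_\pi\,(\theta(y)-|\pi|),\qquad([\alpha]\theta)(x)=\inf_\pi\,(\theta(y)+|\pi|),
\end{equation}
where $\pi$ ranges over the paths from $x$ labeled by a word of $\alpha$, and $y$ is the end of $\pi$.

Let $h(a)=a-1$ for the \L{}ukasiewicz structure and $h(a)=\ln a$ for the product structure.

\begin{lemma}\label{lem:trans}
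From positive formulas $\varphi$ and $\psi$, one can construct in polynomial time a term $\theta_0$ such that $\varphi\not\models\psi$ iff $\theta_0(x)>0$ for some state $x$ of some weighted model. Each finite constant of $\theta_0$ is given as a sum of linearly many numbers $\pm h(a)$, where $a$ is $0$ or a constant of the input. If $\varphi$ and $\psi$ belong to \fK, then all programs of $\theta_0$ are actions.
\end{lemma}

Fix $\varphi$, $\psi$, and $\theta_0$, and consider the term $\dia{\varrho}\theta_0$ for some action $\varrho$. For each occurrence of a modal subterm, take a nondeterministic automaton for its program, with linearly many states and no empty transitions. For an action, take the automaton with two states and one transition.

The set $Q$ of \emph{positions} consists of the states of these automata and the occurrences of non-modal subterms. Let $n=|Q|$. A modal subterm is identified with the initial state of its automaton. An automaton state $q$ is a \emph{diamond position} or a \emph{box position} according to its modal operator, and $\body(q)$ is the argument of that operator. The value $q(x)$ is defined by \eqref{eq:sem}, using the words accepted from $q$. The \emph{position graph} has an arc from each conjunction or disjunction to its arguments, an arc for each transition, and an arc from each final state $q$ to $\body(q)$.

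A \emph{demand} is a triple $D=(e,B,t)$, where $e$ is a diamond position, $B$ is a set of box positions, and $t:I\to\RR$ with $I=B\cup\{e\}$. For $w\ge0$, let
\[
t^w(e)=t(e)+w,\qquad t^w(b)=t(b)-w\quad(b\in B).
\]
The demand is \emph{satisfiable} if there are $w\ge0$ and a state $y$ of a weighted model such that $q(y)>t^w(q)$ for all $q\in I$. Thus a demand describes the target of an edge whose length $w$ is still to be chosen.

The \emph{initial demand} $D_0$ consists of the final state of the outermost diamond of $\dia{\varrho}\theta_0$, the set $B=\emptyset$, and $t=0$. By Lemma~\ref{lem:trans}, it is satisfiable iff $\varphi\not\models\psi$.

A \emph{plan} for $(e,B,t)$ consists of a run $e=q_0\xrightarrow{\varrho_1}\cdots\xrightarrow{\varrho_k}q_k$ ending in a final state, with $k<n2^{n^2}$, and sets $H_0,\dots,H_k\subseteq I\times Q$. We require that $(b,b)\in H_0$ for all $b\in B$, that $(e,\body(e))\in H_k$, and that every $(i,q)\in H_j$ satisfies the following conditions.
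\begin{itemize}
\item[(P1)] In the position graph, $q$ is reachable from $i$ if $i\in B$, and from $\body(e)$ if $i=e$.
\item[(P2)] If $q$ is a conjunction (respectively, a disjunction), then $(i,q')\in H_j$ for both (respectively, at least one) of its arguments $q'$.
\item[(P3)] Suppose $q$ is a box position. If $q$ is final, then $(i,\body(q))\in H_j$. If $j<k$ and $q\xrightarrow{\varrho_{j+1}}q'$, then $(i,q')\in H_{j+1}$.
\item[(P4)] Suppose $q$ is a diamond position. Unless $q$ is final and $(i,\body(q))\in H_j$, the triple $(j,i,q)$ is called an \emph{exit}, and the plan specifies a transition from $q$ for it.
\end{itemize}
Plans do not depend on $t$. A pair $(i,q)\in H_j$ says that, at the $j$th state of a path with edges of length $0$, the position $q$ must exceed the threshold of $i$.

Let $w\ge0$ and $s=t^w$. The plan is \emph{consistent at $w$} if, for all $j$,
\begin{equation}\label{eq:cons}
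s(i)<c\ \text{ when }(i,c)\in H_j,\qquad s(i)+s(i')<c+c'\ \text{ when }(i,p+c),(i',-p+c')\in H_j .
\end{equation}
Consider an exit $(j,i,q)$ with the transition $q\xrightarrow{\varrho}e'$. Its \emph{demand at $w$} is $(e',B',t')$, where $B'$ is the set of all $b'$ such that $b\xrightarrow{\varrho}b'$ and $(i',b)\in H_j$ for some $i'$ and some box position $b$. We put $t'(e')=s(i)$, and $t'(b')$ is the maximum of $s(i')$ over all $i'$ that witness $b'\in B'$.

Let $V_0$ be the set of all demands. Let $V_{m+1}$ be the set of demands that have a plan and a number $w\ge0$ such that the plan is consistent at $w$ and the demands at $w$ of all its exits belong to $V_m$.

\begin{theorem}\label{thm:depth}
There is a number $N=2^{O(n^3\log n)}$, computable from $n$, such that $\varphi\not\models\psi$ iff $D_0\in V_N$. If $\varphi$ and $\psi$ belong to \fK, then one can take $N=n$.
\end{theorem}

This theorem follows from the three lemmas below. We write $(e,B,t')\preceq(e,B,t)$ if $(t')^\delta\le t$ pointwise for some $\delta\ge0$. A \emph{chain} is a sequence $D_0,D_1,\dots$, starting with the initial demand, in which each $D_{l+1}$ is the demand at some $w_l\ge0$ of an exit of some plan for $D_l$.

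\begin{lemma}\label{lem:unfold}
Every satisfiable demand belongs to $V_m$ for all $m$.
\end{lemma}

\begin{lemma}\label{lem:glue}
Consider a finite family of demands $D_v$, each with a number $w_v\ge0$ and a plan consistent at $w_v$. Suppose that, for every $v$ and every exit of its plan, the demand of that exit at $w_v$ is $\preceq D_{v'}$ for some $v'$. Then all $D_v$ are satisfiable.
\end{lemma}

\begin{lemma}\label{lem:chain}
There is $N$ as bounded in Theorem~\ref{thm:depth} such that every chain $D_0,\dots,D_N$ has indices $m<m'$ with $D_{m'}\preceq D_m$.
\end{lemma}

\section{Deciding entailment}\label{sec:alg}

One could test $D_0\in V_N$ by guessing a tree of plans and solving a system of linear inequalities, but this gives only a nondeterministic bound. In this section, we show that the lengths can be found one at a time.

Fix a demand $D=(e,B,t)$, a plan for it, and $m\ge0$. The definition of $V_{m+1}$ imposes finitely many conditions on $w$. The \emph{upper conditions} are the inequalities \eqref{eq:cons} that involve no threshold other than $s(e)$, and the conditions that the demand of an exit of the form $(j,e,q)$ belongs to $V_m$. All the others are \emph{lower conditions}.

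\begin{lemma}\label{lem:mono}
A lower condition that holds at $w$ holds at every $w'\ge w$. An upper condition that holds at $w$ holds at every $w'\in[0,w]$.
\end{lemma}

\begin{example}
For $\theta_0=\dia{\varrho}c\land[\varrho]c'$, a plan for $D_0$ at $w=0$ leads to a demand $(e,\{b\},0)$ with $\body(e)=c$ and $\body(b)=c'$. That demand has the upper condition $w<c$ and the lower condition $-w<c'$. Hence it is satisfiable iff $c>0$ and $c+c'>0$, in agreement with Example~\ref{ex:mean}.
\end{example}

The next lemma bounds the precision needed. Let $c_1,\dots,c_d$ be the finite constants at the leaves of $\theta_0$, and let $A_m=\frac12\cdot8^{2^m}$.

\begin{lemma}\label{lem:FM}
Fix $e$, $B$, and $m$. The condition $(e,B,t)\in V_m$ is equivalent to a positive Boolean combination, independent of the values $t(q)$ and $c_i$, of inequalities
\begin{equation}\label{eq:lin}
\textstyle\sum_{q\in I}a_q\,t(q)<\sum_i b_ic_i ,
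\end{equation}
where the $a_q$ and $b_i$ are non-negative integers with total sum at most $A_m$. The same holds for each upper or lower condition, with an additional summand $\mu w$ on the left, where $\mu$ is an integer and $|\mu|\le A_m$.
\end{lemma}

Let $A=A_N$. The following procedure assumes that $G$ and $U$ are positive integers and that all $c_i$ and $t(q)$ are multiples of $1/G$ of absolute value at most $U$.

\medskip
\noindent\textbf{Procedure} $\mathit{Decide}(D,m,G,U)$.
\begin{enumerate}
\item If $m=0$, return true.
\item Let $W$ be the set of multiples of $1/(2GA^2)$ in $[0,(A+1)U]$.
\item For each plan for $D$, find by binary search the least $w\in W$ that satisfies the lower conditions. If it exists and satisfies the upper conditions, return true. The demand $D'$ of an exit is tested by $\mathit{Decide}(D',m-1,2GA^2,(A+2)U)$.
\item Return false.
\end{enumerate}

Over the product structure, the $c_i$ are logarithms. They are first rounded, with a precision obtained from Lemma~\ref{lem:baker}.

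\begin{theorem}\label{thm:upper}
Over the \L{}ukasiewicz and product structures, entailment between positive formulas is in EXPTIME for \fK and in 2EXPTIME for \fPDL.
\end{theorem}

\section{Lower bounds and undecidability}\label{sec:low}

In this section, we show that the bounds of Theorem~\ref{thm:upper} are optimal.

Call $F:\RR^k\to\RR^k$ \emph{elementary} if each coordinate $F(u)_j$ has the form $\max\{u_i,u_{i'}\}$, $\min\{u_i,u_{i'}\}$, or $(u_i+u_{i'})/2$. Such a map and its iterates do not increase the maximum norm, and they satisfy
\begin{equation}\label{eq:hom}
F(\lambda u+s\mathbf 1)=\lambda F(u)+s\mathbf 1\qquad(\lambda\ge0,\ s\in\RR).
\end{equation}
By a \emph{machine} we mean a deterministic machine with two binary stacks, started with both stacks empty.

\begin{lemma}[cf.\ \cite{SS,BKNPS}]\label{lem:machine}
From a machine, one can compute in polynomial time an elementary map $F$, a vector $u^0\in\{-1,0,1\}^k$, and a power of two $\tau$ with the following property. For every $r\ge0$, we have $F^r(u^0)_2=-F^r(u^0)_1\ge0$, and this number is positive iff $\tau$ divides $r$ and the machine halts within $r/\tau$ steps.
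\end{lemma}

Fix $F$, $u^0$, and $R\ge1$. We evaluate $F^{2^R}(u^0)_1$ by a recursion of depth $R$. Let $\sigma_0=1$ and $\sigma_{\ell+1}=\sigma_\ell^2/(2+\sigma_\ell)$. A \emph{call} is a triple $(\ell,j,u)$ with $0\le\ell\le R$, $1\le j\le k$, and $u\in[-2,2]^k$, where $u\in[-1,1]^k$ if $\ell\ge1$. Its \emph{price} is
\[
T^*=\sigma_\ell\,F^{2^\ell}(u)_j\in[-2,2].
\]
If $\ell\ge1$, the call has $k+1$ \emph{subcalls}. The first $k$ are $(\ell-1,i,u)$ for $1\le i\le k$; let $T_i^*$ be their prices. The last one is $(\ell-1,j,u')$, where $u'_i=T_i^*-T^*$. It is a call because $|u'_i|\le\sigma_{\ell-1}+\sigma_\ell$, and $\sigma_l\le\frac13$ for $l\ge1$. By \eqref{eq:hom}, its price is
\begin{equation}\label{eq:price}
\sigma_{\ell-1}\bigl(\sigma_{\ell-1}F^{2^\ell}(u)_j-T^*\bigr)=(2+\sigma_{\ell-1})T^*-\sigma_{\ell-1}T^*=2T^*.
\end{equation}

The following formulas describe this recursion. They use the \emph{main actions} $\sa_i$, $\sz_i$, $\st_{ii'}$ (for $1\le i,i'\le k$), and $\sy$. The union of all main actions is $\mathsf M$, and the union of all $\sa_i$ is $\sA$.
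\begin{align*}
\Reg_i(c)&=\textstyle\bigwedge_{i'}\bigl([\st_{ii'}]\dia{\sy}\underline c\ \land\ [\st_{i'i}][\sy]\underline c\bigr)\\
\Chk_j&=\begin{cases}
\dia{\st_{ii'}}\underline0&\text{if }F(u)_j=(u_i+u_{i'})/2\\
\dia{\st_{ii}}\underline0\land\dia{\st_{i'i'}}\underline0&\text{if }F(u)_j=\max\{u_i,u_{i'}\}\\
\dia{\st_{ii}}\underline0\lor\dia{\st_{i'i'}}\underline0&\text{if }F(u)_j=\min\{u_i,u_{i'}\}
\end{cases}\\
X_{ij}&=[\sa_{i+1}]\cdots[\sa_k][\sz_j][\sA^*]\Reg_i(0)\\
\Block_j&=\dia{\sa_1}\bigl(X_{1j}\land\dia{\sa_2}(X_{2j}\land\dots\land\dia{\sa_k}(X_{kj}\land\dia{\sz_j}\underline0)\dots)\bigr)\\
\Call_j&=(\guard{r<R}\land\Block_j)\lor(\guard{r=R}\land\Chk_j)\\
\Theta&=\Call_1\land\textstyle\bigwedge_j[\mathsf M^*][\sa_j\cup\sz_j]\Call_j\land\bigwedge_i[\sA^*]\Reg_i(-2u^0_i).
\end{align*}
The guards $\guard{\cdot}$ test the number $r$ of $\sa_1$-edges traversed so far, and $\underline c$ is a placeholder. Both are defined as pure formulas in the appendix.

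To see the idea, imagine that lengths can be negative and that $\underline c$ is the constant $c$. Then $\Theta>0$ forces the path leading to a call to be longer than the price of that call. A block that starts at distance $T$ from the root ends at a distance below $2T$. If its $i$th state is at distance $T_i$, then $X_{ij}$ passes the number $T_i-T$ to the last subcall. This matches \eqref{eq:price}. To make lengths non-negative, we add a fixed amount to each of them, and the placeholders compensate for it with the help of a binary counter.

\begin{theorem}\label{thm:lower}
Over the \L{}ukasiewicz and product structures, entailment between positive formulas is EXPTIME-complete for \fK and 2EXPTIME-complete for \fPDL. Hardness holds already for $\varphi\models a$, where $\varphi$ is pure and $a$ is a constant.
\end{theorem}

In classical PDL, a global assumption $\gamma$ can be replaced by $[\alpha^*]\gamma$, where $\alpha$ is the union of all actions. Here, that formula constrains a state less the farther it is from the root. The next theorem shows that no computable replacement exists.

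\begin{theorem}\label{thm:undec}
Over the \L{}ukasiewicz and product structures, entailment with one global assumption is undecidable, even when all three formulas are pure formulas of \fK.
\end{theorem}

\section{Conclusions}\label{sec:conc}

We have determined the complexity of entailment for the positive fragments associated with fuzzy directed simulations over the \L{}ukasiewicz and product structures. The lower bounds come from the modal operators, since they hold for pure formulas. In particular, the decidability result of \cite{GSW} for inclusion axioms does not extend to modal operators interpreted with the t-norm.

Our upper bounds do not cover programs with tests or other t-norms, and our lower bounds use a number of actions that grows with the input. We have not determined the complexity in these remaining settings, or for a fixed signature.

\appendix
\section{Proofs}\label{sec:proofs}

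This appendix proves the results of Sections~\ref{sec:ent}--\ref{sec:low}.

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
Terms are closed under adding a real number, which is pushed to the leaves. They are also closed under negation, which exchanges $\land$ with $\lor$ and diamonds with boxes. Replace $0\otimes\chi$ by $0$ and $0\to\chi$ by $1$. Define a translation $\dagger$ that commutes with $\land$ and $\lor$ and satisfies
\begin{align*}
a^\dagger&=h(a),& p^\dagger&=(p\land0)\lor h(0),\\
(a\otimes\chi)^\dagger&=(\chi^\dagger+h(a))\lor h(0),& (a\to\chi)^\dagger&=(\chi^\dagger-h(a))\land0,\\
(\dia{\alpha}\chi)^\dagger&=\dia{\alpha}\chi^\dagger\lor h(0),& ([\alpha]\chi)^\dagger&=[\alpha]\chi^\dagger\land0 .
\end{align*}
A weighted model determines a fuzzy Kripke model $\mM$ as follows. We put $h(p^\mM)=p^\dagger$, and let $h(\varrho^\mM(x,y))$ be the supremum of $h(0)$ and the negated lengths of the $\varrho$-edges from $x$ to $y$. Every fuzzy Kripke model arises in this way.

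We have $h(a\otimes b)=\max\{h(0),h(a)+h(b)\}$ and, when $h(a)$ is finite, $h(a\Rightarrow b)=\min\{0,h(b)-h(a)\}$. Hence $h(\alpha^\mM(x,y))$ is the supremum of $h(0)$ and the numbers $-|\pi|$, for the $\alpha$-paths $\pi$ from $x$ to $y$. By induction, $h(\chi^\mM(x))=\chi^\dagger(x)$.

Let $\theta_0=\dia{\varrho_0}(-\psi^\dagger)\land[\varrho_0]\varphi^\dagger$, where $\varrho_0$ is a new action. If $\theta_0(x)>0$, then some $\varrho_0$-edge from $x$, with length $w$ and target $y$, satisfies $\psi^\dagger(y)<-w<\varphi^\dagger(y)$. Conversely, if $\psi^\dagger(y)<\varphi^\dagger(y)$, choose such a real $w$. It is positive because $\varphi^\dagger\le0$. A new state $x$ with one $\varrho_0$-edge of length $w$ to $y$ has $\theta_0(x)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
By induction on $m$, it suffices to find $w$ and a plan, consistent at $w$, whose exits have satisfiable demands at $w$.

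Suppose $q(y_0)>t^{w_0}(q)$ for all $q\in I$. There are a path $y_0,\dots,y_k$ of some length $\lambda$ and an accepting run $q_0,\dots,q_k$ from $e$ on its label such that $\body(e)(y_k)>t(e)+w_0+\lambda$. Put $w=w_0+\lambda$ and $s=t^w$. Let $\lambda_j$ be the length of the part of the path after $y_j$, and let $H_j$ consist of the pairs $(i,q)$ that satisfy (P1) and
\[
q(y_j)>s(i)+\lambda_j .
\]
Then $(b,b)\in H_0$ for $b\in B$, since $s(b)+\lambda_0=t^{w_0}(b)$. Also $(e,\body(e))\in H_k$, since $\lambda_k=0$. Conditions (P2) and (P3) follow from the semantics, as the edge from $y_j$ to $y_{j+1}$ has length $\lambda_j-\lambda_{j+1}$. The inequalities \eqref{eq:cons} follow from $\lambda_j\ge0$.

For an exit $(j,i,q)$, take a path and a run that witness $q(y_j)>s(i)+\lambda_j$. The path is non-empty by the definition of an exit. Assign to the exit the first transition of the run. Let the first edge have length $w'$ and target $z$, and let $(e',B',t')$ be the demand of the exit. Then $e'(z)>t'(e')+w'$ and $b'(z)>t'(b')-w'$ for all $b'\in B'$. So this demand is satisfiable.

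Finally, whenever $(q_j,H_j)=(q_{j'},H_{j'})$ with $j<j'$, delete the indices $j+1,\dots,j'$. This preserves all the above properties and eventually gives $k<n2^{n^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Write $D_v=(e_v,B_v,t_v)$ and $s_v=t_v^{w_v}$, and let $H^v_j$ be the sets of the plan for $D_v$. We build a finite weighted model with the states $(v,j)$. There is an edge of length $0$ from $(v,j)$ to $(v,j+1)$, labeled as in the run of the plan. For each exit at $(v,j)$, with demand $(e',B',t')$, choose $v'$ and $\delta\ge0$ such that $e'=e_{v'}$, $B'=B_{v'}$, and $(t')^\delta\le t_{v'}$. Add an edge of length $\delta+w_{v'}$ from $(v,j)$ to $(v',0)$, labeled by the action of the exit. By \eqref{eq:cons}, propositions can be given real values so that the following holds for all leaves $q$:
\begin{equation}\label{eq:truth}
(i,q)\in H_j^v\quad\text{implies}\quad q(v,j)>s_v(i).
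\end{equation}
We prove \eqref{eq:truth} for all $q$, by induction on the subterm to which $q$ belongs. Conjunctions and disjunctions are handled by (P2).

\emph{Box positions.} Call $((v,j),b,r)$ \emph{covered} if $(i,b)\in H_j^v$ for some $i$ with $s_v(i)\ge r$. Suppose $(x,b,r)$ is covered, $b\xrightarrow{\varrho}b'$, and a $\varrho$-edge of length $w$ leads from $x$ to $x'$. Then $(x',b',r-w)$ is covered. For an edge inside a plan, this is (P3). For an exit edge, we have $b'\in B_{v'}$, $(b',b')\in H_0^{v'}$, and
\[
s_{v'}(b')\ge t'(b')-\delta-w_{v'}\ge r-w .
\]
By (P3) and the induction hypothesis, every path $\pi$ from $x$ accepted from $b$ therefore ends in a state $y$ with $\body(b)(y)+|\pi|>r$. The model is finite and lengths are non-negative, so the infimum in \eqref{eq:sem} is attained or is over the empty set. Hence $b(x)>r$.

\emph{Diamond positions.} If $(j,i,q)$ is not an exit, use the empty path. Otherwise, let its edge lead to $(v',0)$. The path of length $0$ inside the plan for $D_{v'}$ and the induction hypothesis give
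\begin{equation}\label{eq:dia}
e_{v'}(v',0)>s_{v'}(e_{v'}).
\end{equation}
Thus $q(v,j)>s_{v'}(e_{v'})-\delta-w_{v'}=t_{v'}(e_{v'})-\delta\ge t'(e')=s_v(i)$.

This proves \eqref{eq:truth}, and hence \eqref{eq:dia} for every $v'$. So $w_v$ and $(v,0)$ witness the satisfiability of $D_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $D_m=(e_m,B_m,t_m)$ and $I_m=B_m\cup\{e_m\}$. By the definition of the demand of an exit, each $q\in I_{m+1}$ receives its threshold $t_{m+1}(q)=t_m^{w_m}(i)$ from some $i\in I_m$. Fix one such $i$ as its parent. Every $q\in I_m$ then has one ancestor in each $I_l$ with $l<m$. By (P1), these ancestors lie on a walk in the position graph that uses at least one transition for each $l$. For \fK, this graph is acyclic. So there is no chain $D_0,\dots,D_n$, and the claim holds with $N=n$.

In general, let $S_m(q)$ be the set of all $l<m$ such that the ancestor of $q$ in $I_l$ is $e_l$. At each such $l$, the walk enters the body of a diamond and cannot return, so $|S_m(q)|\le n$. Moreover,
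\begin{equation}\label{eq:signs}
t_m(q)=\sum_{l\in S_m(q)}w_l-\sum_{l<m,\ l\notin S_m(q)}w_l .
\end{equation}

Put $s=n^2+1$, $r=n^3+2$, $C=2^n(s!\,(r-1)^s+1)$, and $N=C^n$. For $m\ge1$, the set $S_m(e_m)$ contains $0$. If $l$ is its maximum, then $S_m(e_m)=S_l(e_l)\cup\{l\}$. Making $m$ a child of $l$ gives a tree on $\{0,\dots,N\}$ of depth at most $n$. Since $\sum_{j\le n}(C-1)^j\le N$, some node has at least $C$ children. These children have the same set $S_m(e_m)$. More than $s!\,(r-1)^s$ of them also have the same $I_m=I$, and hence the same $e_m=e$ and $B_m=B$.

For each of the latter indices, let $P_m=\{(q,l):q\in I,\ l\in S_m(q)\}$, padded to size $s$ with elements used in no other set. By Lemma~\ref{lem:sun}, $r$ of these sets form a sunflower. Let $m$ be the least of their indices, and let $X=I\times\bigcup_{i\in I}S_m(i)$. Since $|X|\le n^3$, one of the other $n^3+1$ members, say $P_{m'}$, meets $X$ only inside the kernel. For $q\in I$, the set $S_{m'}(q)\cap[0,m)$ equals $S_m(i)$, where $i$ is the ancestor of $q$ in $I_m$. So every $(q,l)\in P_{m'}$ with $l<m$ belongs to $X$, and hence to $P_m$. That is,
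\[
S_{m'}(q)\cap[0,m)\subseteq S_m(q)\qquad(q\in I).
\]
Let $\delta=w_m+\dots+w_{m'-1}$. By \eqref{eq:signs}, $t_{m'}(b)\le t_m(b)+\delta$ for all $b\in B$. Since $S_{m'}(e)=S_m(e)$, we also have $t_{m'}(e)=t_m(e)-\delta$. Therefore $t_{m'}^{\delta}\le t_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Take $N$ from Lemma~\ref{lem:chain}. If $D_0$ is satisfiable, then $D_0\in V_N$ by Lemma~\ref{lem:unfold}.

Conversely, let $D_0\in V_N$. Build a tree of demands with root $D_0$. A node is not expanded if it is $\preceq$ one of its proper ancestors. Any other node at depth $m<N$ is expanded, using a plan and a number that witness its membership in $V_{N-m}$; its children are the demands of the exits. By Lemma~\ref{lem:chain}, every node at depth $N$ is $\preceq$ a proper ancestor. So the expanded nodes satisfy the hypothesis of Lemma~\ref{lem:glue}, and $D_0$ is satisfiable.
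\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
We first show, by induction on $m$, that $D'\preceq D\in V_m$ implies $D'\in V_m$. Let $(t')^\delta\le t$, and let a plan and a number $w$ witness $D\in V_m$. Use the same plan for $D'$ at $w+\delta$. Since $(t')^{w+\delta}\le t^w$, the plan is consistent, and the thresholds in the demands of its exits do not increase. The induction hypothesis applies to these demands.

The assertion of the lemma is clear for the inequalities \eqref{eq:cons}. Consider an exit $(j,i,q)$. If $i\in B$, increase $w$ by $\delta\ge0$; if $i=e$, decrease $w$ by $\delta$. In both cases, the diamond threshold in the demand of the exit decreases by exactly $\delta$, and each box threshold increases by at most $\delta$. So the new demand is $\preceq$ the old one, and the first part of the proof applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FM}]
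We use induction on $m$. Membership in $V_0$ is the condition ``true''. Assume the first assertion for $m$. Each inequality \eqref{eq:cons} has the required form, as $A_m\ge4$, or is trivially true or false because its constant is infinite. For an exit, substitute the thresholds of its demand into \eqref{eq:lin}. The coefficients are non-negative, so maxima on the left can be expanded into conjunctions. This proves the second assertion for $m$.

For each plan, put the conjunction of its conditions in disjunctive normal form, and eliminate $w$ by the Fourier--Motzkin method. A finite system of inequalities $X+\mu w<0$ has a solution $w\ge0$ iff $X<0$ whenever $\mu\ge0$, and $\mu'X+|\mu|X'<0$ for every pair of inequalities with $\mu<0<\mu'$. The new inequalities have the form \eqref{eq:lin}, with coefficient sum at most $2A_m^2=A_{m+1}$. The disjunction over all plans defines $V_{m+1}$.
\end{proof}

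\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} We show by induction on $m\le N$ that $\mathit{Decide}$ returns true iff $D\in V_m$. Fix a plan. By Lemma~\ref{lem:mono}, the numbers $w$ that satisfy all its conditions form an interval. By Lemma~\ref{lem:FM}, this interval is open in $[0,\infty)$, and its finite endpoints are at most $AU$ and have the form $z/(G\mu)$, with integers $z$ and $1\le\mu\le A$. If the interval is non-empty, its length is therefore at least $1/(GA^2)$, and it contains a point of $W$. In that case, by Lemma~\ref{lem:mono}, binary search finds the least point of $W$ that satisfies the lower conditions, and this point satisfies the upper ones. The recursive calls meet the assumptions of the procedure.

\emph{Running time.} Let the initial $G$ and $U$ have at most $\beta_0$ bits. All numbers used have $\beta=O(\beta_0+N2^N)$ bits. If there are at most $P$ plans for a demand, then each invocation makes $O(Pn^32^{n^2}\beta)$ recursive calls. The total time is thus $(P2^{n^2}\beta)^{O(N)}$.

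Below, $\mathrm{poly}$ denotes a polynomial in the input size. Suppose $\beta_0\le2^{N+\mathrm{poly}}$. For \fPDL, we have $N=2^{\mathrm{poly}}$ and $P=2^{2^{\mathrm{poly}}}$, so the time is $2^{2^{\mathrm{poly}}}$. For \fK, we have $N=n$. The diamond position of every demand that occurs is final and has no transitions, so every plan has $k=0$. Hence $P=2^{\mathrm{poly}}$, and the time is $2^{\mathrm{poly}}$.

\emph{The constants.} Over the \L{}ukasiewicz structure, the $c_i$ are rational and $\beta_0$ is polynomial. Over the product structure, they are logarithms of rationals of polynomial size. By Lemma~\ref{lem:baker}, we can compute $\eta>0$ with $\log(1/\eta)\le2^{N+\mathrm{poly}}$ such that every non-zero sum $\sum_ib_ic_i$ with integers $0\le b_i\le A$ has absolute value at least $\eta$. Replace each $c_i$ by a dyadic rational in $(c_i-\eta/A,\,c_i]$. This takes time polynomial in the number of bits, and gives $\beta_0\le2^{N+\mathrm{poly}}$. Since $t=0$ in $D_0$, the replacement does not change the truth value of any inequality \eqref{eq:lin} in the condition $D_0\in V_N$.

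The result now follows from Theorem~\ref{thm:depth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
Assume that there is one halting state and that the machine stays in it. Represent the control state by indicators in $\{0,1\}$, and a stack $x_1x_2\cdots x_l$ by $s=\sum_i(2x_i+1)4^{-i}\in[0,1)$. Let $\varsigma(z)=\min\{1,\max\{0,z\}\}$. The indicators of ``empty'', ``top is $0$'', and ``top is $1$'' are $1-\varsigma(4s)$, $\varsigma(4s)-\varsigma(4s-2)$, and $\varsigma(4s-2)$.

The indicator $\beta_\iota$ that an instruction $\iota$ applies is the minimum of three indicators. Each new state indicator is a maximum of some $\beta_\iota$ and $0$. The new code of a stack is $\max_\iota\min\{\beta_\iota,s_\iota\}$, where $s_\iota$ is $s$, $(s+2x+1)/4$, or $4s-2x-1$, according to whether $\iota$ keeps the stack, pushes $x$, or pops $x$. Include the constants $0$ and $1$ in the code of a configuration. One step is then computed by a circuit of polynomial size with gates for change of sign, sum, halving, minimum, and maximum.

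Carry every quantity together with its negative. This removes the changes of sign. Insert copying gates so that the circuit has $\tau/2$ layers, where $\tau$ is a power of two and every layer has a wire with value $0$. Replace each layer by two elementary layers that compute half of the value of each gate. A sum becomes an average followed by a copy. A halving becomes two averagings with $0$. A minimum, maximum, or copy is followed by an averaging with $0$.

Identify the output layer with the input layer, and let $F$ compute each layer from the preceding one, cyclically. Let $u^0$ hold the initial configuration on the input layer and $0$ elsewhere. By \eqref{eq:hom}, the input layer of $F^r(u^0)$ is $0$ unless $\tau$ divides $r$. In the latter case, it is $2^{-r/2}$ times the code of the configuration after $r/\tau$ steps. Let coordinate $2$ be the indicator of the halting state on this layer, and let coordinate $1$ be its negative.
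\end{proof}

\paragraph{An additive scale.}
The last two proofs use the following notation. Given a positive integer $K$, we write a truth value $a$ as $v(a)=K(2a-1)$ over the \L{}ukasiewicz structure, and as $v(a)=K+\log_2a$ over the product structure. From now on, constants and values of formulas are on this scale. Every integer in $[-K,K]$ denotes a fraction with $O(K)$ bits. A pair of states with degree $a>0$ is an edge of length $K-v(a)$, and all lengths in $[0,2K)$ are possible. As in Lemma~\ref{lem:trans}, the modal operators are given by \eqref{eq:sem}, except that diamonds are truncated from below at $v(0)\le-K$ and boxes from above at $K$. Hence:
\begin{itemize}
\item[(R1)] If $(\dia{\varrho}\chi)(x)>t\ge-K$, then $\chi(y)>t+w$ for some $\varrho$-edge from $x$, with length $w$ and target $y$.
\item[(R2)] If $([\alpha]\chi)(x)>t$, then $\chi(y)>t-|\pi|$ for every $\alpha$-path $\pi$ from $x$, with end $y$.
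\end{itemize}
The converses hold with $\ge$ in place of $>$, provided that $t\le K$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are given by Theorem~\ref{thm:upper}. Deciding whether a machine halts within $2^{R'}$ steps is EXPTIME-hard for $R'$ in unary and 2EXPTIME-hard for $R'$ in binary. Take $F$, $u^0$, and $\tau$ from Lemma~\ref{lem:machine}, and let $R=R'+\log_2\tau$. Both classes are closed under complement. So it suffices to construct in polynomial time a pure formula $\Phi$ such that
\begin{equation}\label{eq:goal}
\Phi\not\models0\quad\text{iff}\quad F^{2^R}(u^0)_1<0 .
\end{equation}
Steps 1--4 do this in \fPDL for $R$ in binary. Step~5 treats \fK. Put $M=R(k+1)+2$, let $L$ be least such that $\eps=2^{1-L}\le1/(24M)$, and put $J=3L+8$ and $K=2J+3$.

\smallskip\emph{Step 1: bits, guards, and counters.}
For each bit, take a new action $\mathsf f$ and the literals $b=\dia{\mathsf f}3$ and $\bar b=[\mathsf f](-K)$. The bit is \emph{set} at $x$ if $b(x)>-J$. In that case $x$ has an $\mathsf f$-edge shorter than $J+3$, so $\bar b(x)<-J$.

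For a Boolean formula $\beta$ over bits, let $\guard{\beta}$ be its negation normal form written with these literals, using $3$ for ``true'' and $-K$ for ``false''. If $\guard{\beta}(x)>-J$, then $\beta$ is true at $x$. In the models that we construct, a set bit has one $\mathsf f$-edge of length $0$ to a new state, and an unset bit has none. In such models, true guards have value at least $3$.

Let $\Sigma$ consist of the main actions and one new action $\mathsf g$ for each occurrence of a placeholder. We use two counters with $L$ bits each: $m$ counts main edges, and $r$ counts $\sa_1$-edges. For a counter bit $b$ and $\varrho\in\Sigma$, the value of $b$ after a $\varrho$-edge is given by a Boolean formula $\beta_{b\varrho}$ of polynomial size. Let
\[
\Count=\guard{m=r=0}\land[\Sigma^*]\bigwedge_{b,\varrho}\Bigl((\guard{\lnot\beta_{b\varrho}}\lor[\varrho]b)\land(\guard{\beta_{b\varrho}}\lor[\varrho]\bar b)\Bigr),\qquad\Phi=\Count\land\Theta .
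\]
Suppose $\Count>0$ at a state, which we call the root. By (R2) and induction along the path, the counters are correct at the end of every $\Sigma$-path from the root that has length at most $J$ and at most $M$ main edges.

\smallskip\emph{Step 2: placeholders.}
Consider an occurrence of $\underline c$ in $\Theta$ in the scope of $P$ diamonds. Then $P\le k+1$ and $c\in\{-2,0,2\}$. Its \emph{intended value} after $m\le M$ main edges is $\eps(c+16P-8m)\in(-1,1)$. Let $d_1\cdots d_L$ be the binary representation of $2^{L-1}+c+16P-8m$. Each $d_l$ is given by a Boolean formula of polynomial size in the bits of $m$, because carries in binary addition are. Using the action $\mathsf g$ of this occurrence, define $\underline c=1\land\kappa_1$, where
\[
\kappa_{L+1}=-2L-1,\qquad
\kappa_l=\bigl(\dia{\mathsf g}(3-2l)\lor(\guard{d_l}\land\dia{\mathsf g}(5-2l))\bigr)\land[\mathsf g]\kappa_{l+1}.
\]
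Put $c_l=2d_l+3-2l$ and $v_l=1-2l+\sum_{i\ge l}d_i2^{l-i}$. Then $v_1$ is the intended value, $v_{L+1}=-2L-1$, and
\[
w_l:=c_l-v_l=v_l-v_{l+1}\in(1,3].
\]
Suppose the $\mathsf g$-edges from a state form a single path with lengths $w_1,\dots,w_L$, and the counters are stored correctly along it as in Step~1. Then $\underline c\ge v_1$ at that state.

Conversely, suppose $\Count>0$ at the root, and let $x$ be the end of a main path from the root with $m\le M$ edges and length less than $8$. We claim that $\underline c(x)\le v_1$. Indeed, if $\kappa_l>v_l$ at a state with correct counters, then (R1) gives a $\mathsf g$-edge shorter than $w_l$, and (R2) gives $\kappa_{l+1}>v_{l+1}$ at its target. The total length stays below $8+3L=J$, so the counters remain correct. Thus $\kappa_1(x)>v_1$ would give $\kappa_{L+1}>v_{L+1}$, which is false.

We now change units. The \emph{excess} of a main edge of length $w$ is $w/\eps-8$, and $T(\pi)$ is the total excess of a main path $\pi$. Let $\chi$ be an occurrence in $\Theta$ in the scope of $P$ main diamonds, and let $\pi$ be a main path from the root with $m$ edges and end $x$. Put
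\[
\|\chi\|(\pi)=\chi(x)/\eps-16P+8m .
\]
In these units, (R1) and (R2) keep their form, with excess in place of length. The intended value of $\underline c$ becomes $c$.

\smallskip\emph{Step 3: the ``only if'' direction of \eqref{eq:goal}.}
Let $\Phi>0$ at the root. Say that a main path $\pi$ from the root \emph{realizes} a call $(\ell,j,u)$ if:
\begin{itemize}
\item[(a)] $\pi$ has at most $(R-\ell)(k+1)$ edges, and exactly $R-\ell$ of them are $\sa_1$-edges;
\item[(b)] $\|\Call_j\|(\pi)>-T(\pi)$ for some occurrence of $\Call_j$;
\item[(c)] $\pi$ is a path $\pi_0$ followed by $\sA$-edges, and for every $i$ some occurrence of a formula $[\sA^*]\Reg_i(c)$ satisfies $\|[\sA^*]\Reg_i(c)\|(\pi_0)>c+2u_i-T(\pi_0)$.
\end{itemize}
We prove by induction on $\ell$ that $T=T(\pi)$ then exceeds the price $T^*$ of the call. The empty path realizes $(R,1,u^0)$, so this gives $0>\sigma_RF^{2^R}(u^0)_1$, as required.

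Suppose, for a contradiction, that $T\le T^*$. Then $|\pi|\le\eps(8M+2)<1$, and the counters are correct at the end of $\pi$. So (b) holds with $\Block_j$ in place of $\Call_j$ if $\ell\ge1$, and with $\Chk_j$ if $\ell=0$.

We first note that the paths obtained below are short. Placeholders never exceed $1$, and in the original units the threshold in (b) is $-|\pi|>-1$. Hence the block or the $\st$-edge given by (R1) has length less than $2$. The threshold for $\dia{\sy}$ then exceeds $-4$, so the $\sy$-edge has length less than $5$. Thus all these paths have length less than $8$, all thresholds are at least $-J$, and Step~2 applies.

\emph{Case $\ell=0$.} Suppose $\|\dia{\st_{ii'}}\underline0\|(\pi)>-T$. Then there is an $\st_{ii'}$-edge with excess $\xi<T$. By (c) for $i$, it is followed by a $\sy$-edge whose excess $\xi'$ satisfies $2u_i-T-\xi+\xi'<0$. By (c) for $i'$, we also have $2u_{i'}-T-\xi-\xi'<0$. Adding these gives
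\[
u_i+u_{i'}<T+\xi<2T .
\]
For each of the three forms of $\Chk_j$, it follows that $T>F(u)_j=T^*$, a contradiction.

\emph{Case $\ell\ge1$.} Applying (R1) to $\Block_j$ extends $\pi$ by edges $\sa_1,\dots,\sa_k,\sz_j$. Let $\pi_1,\dots,\pi_{k+1}$ be the successive extensions, and let $T_i=T(\pi_i)$. The threshold after the $i$th edge is $T_i-2T$. Hence
\[
\|X_{ij}\|(\pi_i)>T_i-2T\quad(1\le i\le k),\qquad T_{k+1}<2T .
\]
For $i\le k$, the path $\pi_i$ realizes $(\ell-1,i,u)$, with (b) supplied by the second conjunct of $\Theta$. So $T_i>T_i^*$ by the induction hypothesis. Applying (R2) to $X_{ij}$, we get
\[
\|[\sA^*]\Reg_i(0)\|(\pi_{k+1})>2(T_i-T)-T_{k+1}>2u'_i-T_{k+1}.
\]
Thus $\pi_{k+1}$ realizes the last subcall. By \eqref{eq:price} and the induction hypothesis, $T_{k+1}>2T^*\ge2T$, a contradiction.

\smallskip\emph{Step 4: the ``if'' direction of \eqref{eq:goal}.}
Let the price $T_0$ of $(R,1,u^0)$ be negative. We build a tree whose root is labeled by this call. Consider a node labeled $(\ell,j,u)$, with price $T^*$.
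\begin{itemize}
\item If $\ell\ge1$, attach a path $\sa_1\cdots\sa_k\sz_j$ whose nodes are labeled by the $k+1$ subcalls, in order. The excess of each edge is the price of its target minus the price of its source.
\item If $\ell=0$, consider each $\st_{ii'}$ in $\Chk_j$ such that $(u_i+u_{i'})/2\le T^*$. Attach an $\st_{ii'}$-edge with excess $T^*$, followed by a $\sy$-edge with excess $2T^*-2u_i$.
\end{itemize}
All excesses lie in $[-8,8]$, so all lengths are non-negative. At every node, attach the $\mathsf g$-paths of Step~2, and store the correct counters everywhere. Then $\Count\ge3$ at the root, and all placeholders have at least their intended values.

We check that $\|\Theta\|\ge-T_0$ at the root, using the converses of (R1) and (R2). All thresholds involved are at most $3$ in the original units. The path to a node with price $T^*$ has excess $T^*-T_0$. The nodes entered by $\sa_j$ or $\sz_j$ are labeled by calls with second component $j$. So the first two conjuncts of $\Theta$ require $\|\Call_j\|\ge-T^*$ at each node labeled $(\ell,j,u)$.

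If $\ell=0$, the attached $\st$-edges witness $\Chk_j$ with this threshold. If $\ell\ge1$, the attached path witnesses $\Block_j$. Its last threshold is $0$ by \eqref{eq:price}, and the threshold $T_i^*-2T^*$ of $X_{ij}$ becomes $2u'_i-2T^*$ at the last subcall.

Now $\sA$-edges do not change the vector of a call. Therefore the formulas $X_{ij}$ and the third conjunct of $\Theta$ only require inequalities $\|\Reg_i(c)\|\ge c+2u_i-T^*$ at nodes with vector $u$ and price $T^*$. These are trivial if $\ell\ge1$, as such a node has no $\st$-edges. If $\ell=0$, consider an attached path $\st_{ii'}\sy$. The threshold at its end is $c$ for the diamond in $\Reg_i(c)$. It is $c+2u_i+2u_{i'}-4T^*\le c$ for the box in $\Reg_{i'}(c)$. Both are met. Hence $\Phi\ge-\eps T_0>0$ at the root.

\smallskip\emph{Step 5: the logic \fK.}
Let $R$ be in unary, so that $M$ is polynomial. Take one new action $\varrho$ and a new bit $b_\sa$ for each $\sa\in\Sigma$. For $\sa\in\Sigma$ and a union $S$ of actions from $\Sigma$, make the following replacements, recursively:
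\[
\dia{\sa}\chi\mapsto\dia{\varrho}(b_\sa\land\chi),\qquad
[S]\chi\mapsto[\varrho]\Bigl(\chi\lor\bigwedge_{\sa\in S}\bar b_\sa\Bigr),\qquad
[S^*]\chi\mapsto\bigwedge_{l=0}^{M+L}[S]^l\chi .
\]
At most two starred boxes are nested in $\Phi$, so the result is a pure formula of \fK of polynomial size.

Call a $\varrho$-edge an $\sa$-edge if $b_\sa$ is set at its target, and regard a path as coming with one such label for each edge. Rules (R1) and (R2) remain valid for the new operators when all thresholds are at least $-J$ and paths have at most $M+L$ edges. These restrictions hold wherever the rules were used above.

For the other direction, turn each $\sa$-edge of the tree of Step~4 into a $\varrho$-edge, and set only $b_\sa$ among the new bits at its target. In this tree, the converses of (R1) and (R2) hold for the new operators at all thresholds up to $3$. Hence \eqref{eq:goal} holds for the new formula.
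\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We reduce the halting problem. Take $F$ and $u^0$ from Lemma~\ref{lem:machine}, and let $K=32(k+1)$. Let
\[
Y_i(c)=\textstyle\bigwedge_j[\sa_1]\cdots[\sa_j]\Reg_i(c),
\]
with the additional conjunct $\underline c$ when $i=2$. Let $\Block'$ be $\Block_1$ with $Y_i(0)$ in place of $[\sA^*]\Reg_i(0)$. With a new action $\mathsf f$, put
\[
\gamma=\Block'\ \land\ \bigwedge_j[\sa_1]\cdots[\sa_j]\Chk_j\ \land\ \Bigl([\mathsf f](-1)\lor\bigwedge_iY_i(-2u_i^0)\Bigr).
\]
No counters are needed now. An occurrence of $\underline c$ in the scope of $m$ modal operators, $P$ of which are diamonds, is defined to be the constant $c+16P-8m$. Thus $\gamma$ is a pure formula of \fK. We use excesses and $\|\cdot\|$ as above, with $\eps=1$ and this value of $m$. We show that $\dia{\mathsf f}1\models0$ fails under the global assumption $\gamma\ge0$ iff the machine does not halt.

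\smallskip
Suppose $\gamma\ge0$ everywhere and $(\dia{\mathsf f}1)(x_0)>0$. Say that a state \emph{holds} $u\in[-2,2]^k$ if, for every $i$, some occurrence of a formula $Y_i(c)$ satisfies $\|Y_i(c)\|>c+2u_i$ there. The additional conjunct of $Y_2(c)$ then gives $u_2<0$. Since $([\mathsf f](-1))(x_0)<0$, the state $x_0$ holds $u^0-\eta\mathbf1$ for every $\eta\in(0,1)$.

Let $x$ hold $u$, and let $\eta\in(0,1)$. As $\Block'(x)>-\eta$, there is a path $\sa_1\cdots\sa_k\sz_1$ from $x$ whose prefixes have excesses $T_1,\dots,T_{k+1}$ with $T_{k+1}<\eta$, and at whose end
\[
\|Y_i(0)\|>2T_i-\eta-T_{k+1}>2(T_i-\eta)\qquad(1\le i\le k).
\]
At its $j$th state, we have $\|\Chk_j\|>-(T_j+\eta)$ and $\|\Reg_i(c)\|>c+2u_i-(T_j+\eta)$ for all $i$. The computation in the case $\ell=0$ of Step~3 gives $T_j+\eta>F(u)_j$. Here (R1) applies because the path from $x$ to the target of the $\st$-edge is shorter than $16(k+1)+3$, so the thresholds of all diamonds are at least $-K$. Thus the end of the block holds $F(u)-2\eta\mathbf1$, provided that this vector lies in $[-2,2]^k$.

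By \eqref{eq:hom} and induction, for every $r$ and every $\eta\in(0,1)$, some state holds $F^r(u^0)-\eta\mathbf1$. Hence $F^r(u^0)_2\le0$ for all $r$, and the machine does not halt.

\smallskip
Conversely, suppose that the machine does not halt, so that $F^r(u^0)_2=0$ for all $r$. Build an infinite tree in which every state carries a vector. The root carries $u^0$, and it is the only state with an $\mathsf f$-edge, which has length $0$. From every state carrying $u$, start a new path $\sa_1\cdots\sa_k\sz_1$ with excess $F(u)_j$ after $j\le k$ edges and total excess $0$. To its $j$th state, attach the edges given in Step~4 for the call $(0,j,u)$. The end of the path carries $F(u)$, and all remaining states carry the zero vector.

All these vectors have second coordinate $0$. By the calculations of Step~4, a state carrying $u$ satisfies $\|Y_i(c)\|\ge c+2u_i$, and the second conjunct of $\gamma$ is at least $0$ there. Along the path started at that state, $\Block'\ge0$ requires only $\|Y_i(0)\|\ge2F(u)_i$ at its end, which holds. The third conjunct of $\gamma$ is at least $0$ at the root by its right disjunct, and at every other state by its left one. So $\gamma\ge0$ everywhere, while $\dia{\mathsf f}1$ has value $1>0$ at the root.
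\end{proof}

\end{document}
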